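# The Security Capacity Region of a Learning Defender

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valizadeh and van Dijk bound the progress of a cyber attack in terms of a learning rate that the defender is assumed to have. They ask what can be achieved against a worst-case or delusive adversary. We answer this for defenders with unlimited computing power that see all traffic, receive no labels, and know both the law of benign traffic and the machine that runs attack code. The vulnerability is unknown and arbitrary, except that an honest session triggers it with probability at most $\delta$. The attacker has $b$ bits of secret code and $2^t$ concurrent sessions. It privately learns which finished sessions succeeded, and gains $\ell$ more bits from each success. We construct one defender that cuts each honest session with probability at most $\varepsilon$. With $\lambda=\log_2(\varepsilon/\delta)\ge1$ and $t<\lambda$, it limits the probability of $k$ compromises to $2^{-s}$, where

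$$s=\Big(1-\frac t\lambda\Big)\big(k(\lambda-t-\ell)-b\big)_+$$

up to an additive $O(\lambda+k\log(2k\lambda))$. For $k\le2^t$ and $\varepsilon\le1/(8k)$, we exhibit a system in which no defender does better, up to the same error.

## 1 Introduction

An attacker cannot use an exploit without showing it to the network. Learning-based defenses rest on the hope that this exposure makes later attempts fail. But the attacker also writes the learner's training data. It can vary its payloads, hide them among decoys, and try to turn the learned filter against honest users. It learns as well, since every success tells it something that the defender may not know.

Valizadeh and van Dijk [1] proposed to judge such defenses by cryptographic standards. They study the probability $w(k,T)$ of compromising $k$ nodes within budget $T=2^t$, and use a *capacity region* to describe when $w\le2^{-s}$. Their defender is a given function $f(l)$, the probability of stopping a move after collecting $l$ samples. They leave two problems open: estimating $f$ against a worst-case adversary, and accounting for false positives when the adversary misleads the learner. We address both by determining the capacity region of the best learner.

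**Our Approach.** We assume no learning rate and no class of signatures. We count the bits that the attacker knows and the defender does not. These come from the attack code, from data found on compromised hosts, and from knowing which attempts worked. The defender knows the benign traffic law and the interpreter that runs attack code, and it may compute without limit.

**Contributions & Results.** In this setting, and with the notation of the abstract, we prove the following.

- One explicit defender works for every rare vulnerability and all $b,\ell,k,\delta$ and $t<\lambda$ (Theorem 1). Sessions may be long, interactive and arbitrarily interleaved. The false-positive bound holds whatever the other sessions do.
- For $k\le T$ and $\varepsilon\le1/(8k)$, an attack on a particular system matches this defender's exponent up to the stated error (Theorems 2 and 3). To first order, the worst-case capacity region is
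$$\frac{s}{1-t/\lambda}+b\le k(\lambda-t-\ell).$$
- The same theorems locate an epidemic threshold at $\ell+t=\lambda$, up to logarithmic terms. Below it, the expected number of compromises is at most about $b/(\lambda-t-\ell)$. Above it, there is a system where about $\lambda$ bits of code defeat every defender.
- For independent, identically distributed benign sessions and an attacker without private feedback, the same defender handles every monotone objective. The attack is at most $O((b+2)^22^b)$ times as likely to succeed as about $T\ln(2T)/\varepsilon$ benign sessions are to succeed by accident (Theorem 4).

These are information-theoretic results. If one-way functions exist, polynomial-time defenders cannot attain them in general (Proposition 1).

**Paper Organization.** Section 2 discusses earlier work. Section 3 defines the game and the defender, and Section 4 states the bounds. Section 5 gives two case studies and Section 6 concludes. The main proofs are in the appendices.

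## 2 Background and Related Work

The bound $w=\mathrm{poly}(T)\,\mathrm{negl}(k)$ is proved in [1] for miss probabilities $1-f(l)$ that decay quadratically with a small enough constant. A sequel [2] studies power-law learning rates in a differential-equation model. It also takes the rate as given and leaves deceptive attackers open.

Newsome et al. [3] and Perdisci et al. [4] show how crafted samples and injected noise defeat signature generators. Venkataraman et al. [5] prove mistake lower bounds for pattern-extraction algorithms. The idea that every successful evasion should cost the attacker information appears in the ERASER signature extractor [6]. These works concern particular kinds of signatures, whereas our bounds restrict neither the form of the filter nor that of the exploit.

Goel et al. [7] and Blanchard et al. [8] study prediction with abstention under adversarial injections. Their learner has a known hypothesis class and receives true labels. Sun et al. [9] derive limits for stateful defenses when attack requests are exchangeable with benign ones. The preprint [10] bounds the chance that replicating agents find a secret key in terms of their initial information and pooled feedback. Our attacker may know a working exploit from the start, so the defender has to learn it from traffic.

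Several of our tools are classical. Prediction by a mixture of programs is due to Solomonoff [11]. Jung et al. [12] use sequential likelihood-ratio tests to detect scanners, and Alon et al. [13] use per-player likelihood ratios to identify a deviator. A direct combination of these ideas charges $t$ bits for each success reported to the attacker. It gives the exponent $k(\lambda-2t-\ell)-b$, which is useless once $t\ge\lambda/2$. To our knowledge, the marking argument that removes this loss, the matching attack and the resulting region are new.

## 3 Game Modeling

Logarithms are binary and $x_+=\max(x,0)$. Throughout, $T=2^t$ and $\lambda=\log(\varepsilon/\delta)\ge1$.

### 3.1 The Game of Secrets

**[Game Setup]** There are sessions $1,\dots,T$, each a sequence of messages from a finite alphabet. A session's own messages determine when it closes. Its length is bounded, but this bound enters none of our results.

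In each move, a *schedule* selects an unclosed session $i$ or ends the game. A message $x$ is sent in session $i$, and the defender either delivers it or *cuts* the session. Later messages of a cut session are observed but not delivered. The history $h$ of sessions, messages and decisions is public. An *honest* session draws each message from a law $\sigma(\cdot\mid h,i)$.

A *vulnerability* is a set $E$ of triples $(h,i,x)$. A session *fires* when it makes a move in $E$. It is a *compromise* if such a move is delivered. We call $E$ *$\delta$-rare* if every honest session fires with probability at most $\delta$, however the schedule, the decisions and the other messages are chosen. Here and below, such choices may depend on the past but not on the honest session's future coins.

**[Attacker]** The attacker starts with a secret *code* $c$ of at most $b$ bits. When a compromise $i$ closes, the attacker privately receives a *report* $(i,y)$. The *loot* $y$ has at most $\ell$ bits and is a function of the history. Given the list $R$ of reports so far, the next message has law

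$$U(\cdot\mid h,i,c,R),$$

where $U$ is a fixed *interpreter*, such as a universal machine.

Programs with private coins and memory are covered by taking $U$ to be the conditional law of their next message. The law $U$ describes all traffic: it draws from $\sigma$ in sessions left to honest users. The attacker may control any sessions it likes, which covers self-propagation.

A *world* with parameters $(\delta,b,\ell)$ consists of a $\delta$-rare vulnerability, a code, a loot function and a possibly randomized schedule. These may depend on one another arbitrarily. In particular, the code may describe the vulnerability. We write $w(k,T)$ for the probability of at least $k$ compromises.

**[Defender]** The defender knows the *system* $(\sigma,U)$ and sees the history. It sees neither the world nor the reports. It is *$\varepsilon$-sound* if every honest session is cut with probability at most $\varepsilon$, however the schedule and the other messages are chosen. Soundness must hold even against adversaries that $U$ does not describe.

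### 3.2 The Universal Defender

The defender averages over guesses of the attacker's code and reports. For a binary string $y$, put

$$\omega(y)=\frac{2^{-|y|}}{(|y|+1)(|y|+2)},$$

so that $\sum_y\omega(y)=1$. Identify a positive integer with its binary expansion without the leading 1.

A *hypothesis* $a$ consists of a code $c_a$ and a finite list of entries $(\text{type},p,y)$. The type is *index* or *rank*, $p$ is a positive integer, and $y$ is a string. Its weight is

$$W(a)=\tfrac13\,\omega(c_a)\prod_{\text{entries}}\tfrac13\,\omega(p)\,\omega(y).$$

The weights sum to $\frac13\sum_{n\ge0}(2/3)^n=1$.

Each hypothesis keeps a list $R_a$ of simulated reports and a list of *marked* sessions, both initially empty. An index entry points to session $p$. A rank entry points to the $p$-th marked session, once that exists. All numbers $Q_a$, $\rho_{a,i}$ and $\Lambda_i$ start at 1.

**Algorithm 1** (processing message $x$ in session $i$ at history $h$).

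1. Let $q_a=U(\cdot\mid h,i,c_a,R_a)$ and
$$m=\frac{\sum_aW(a)Q_aq_a}{\sum_aW(a)Q_a}.$$
If the denominator is zero, let $m=\sigma(\cdot\mid h,i)$.
2. If $\sigma(x\mid h,i)=0$, cut $i$. Otherwise multiply $\Lambda_i$ by $m(x)/\sigma(x\mid h,i)$, and cut $i$ if $\Lambda_i>1/\varepsilon$.
3. Multiply each $Q_a$ by $q_a(x)$. If $Q_a>0$, multiply $\rho_{a,i}$ by $q_a(x)/m(x)$. Hypothesis $a$ marks $i$ the first time that $\rho_{a,i}\ge4$.
4. If $x$ closes $i$, each hypothesis with an entry pointing to $i$ appends $(i,y)$ to $R_a$, using its first such entry.

A mark means that knowing the secret would have helped to predict the session. We will show that an attacker with few secrets creates few marks, so a success in a marked session can be named cheaply by its rank. A success in an unmarked session requires luck.

Fix a world, and let $P$ be the law of the game against this defender. Let $P_M$ be the law with the same schedule and defender when every message is drawn from $m$. Call $a$ *faithful* to $h$ if $c_a=c$ and $R_a$ is the true report list before every move of $h$.

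For faithful $a$, the true message probabilities along $h$ multiply to $Q_a(h)$. If this is positive, the probabilities $m(x)$ telescope to $\sum_{a'}W(a')Q_{a'}(h)\ge W(a)Q_a(h)$. The scheduling factors are the same under both laws. Hence

$$P(h)\le P_M(h)/W(a)\qquad\text{whenever $a$ is faithful to $h$.}\tag{1}$$

## 4 Security Analysis

### 4.1 Adversarial Containment

Put $\alpha=1-t/\lambda$ and $\eta=5\log(\lambda+2)+8$.

**Theorem 1 (Universal containment).** *For every system, Algorithm 1 is $\varepsilon$-sound. In every world with parameters $(\delta,b,\ell)$, for all $k\ge1$ and $t<\lambda$,*

$$w(k,T)\le13\cdot2^{-\alpha\,(k(\lambda-t-\ell-\eta)-b)}.$$

In particular, if $t\le(\lambda-\ell-\eta)/2$, then $w\le13\cdot2^{\,b-k(\lambda-\ell-\eta)/4}$. For $\lambda>\ell+\eta$ this is the exponential decay in $k$ sought in [1].

### 4.2 The Learning Rate

The learning rate can now be derived. Let $1-f(n)$ be the probability that an $n$-th firing session exists and is a compromise.

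**Corollary 1.** *If $C=\lambda-t-\ell-\eta>0$, Algorithm 1 satisfies*

$$\sum_{n\ge1}(1-f(n))\le\frac{b+6/\alpha}{C}.$$

Indeed, the sum is the expected number of compromises, $\sum_{k\ge1}w(k,T)$. This is at most

$$\int_0^\infty\min\{1,13\cdot2^{-\alpha(xC-b)}\}\,dx=\frac{b+\log(13e)/\alpha}{C}.$$

So $b/C$ plays the role of the learning delay $L^*$ of [1].

### 4.3 A Matching Attack

Put $\zeta=2\log k+7$ and $\mu=\lambda-t+\zeta$.

**Theorem 2 (Decoy attack).** *Let $b,\ell\ge0$ be integers, $1\le k\le T<2^\lambda$ and $\varepsilon\le1/(8k)$. There are a system and a distribution on worlds with parameters $(\delta,b,\ell)$ such that every $\varepsilon$-sound defender, possibly randomized, has*

$$\mathbb E\,w(k,T)\ge2^{-1-3\mu-(\mu/\lambda)(k(\mu-\ell)-b)_+}.$$

*If $b\ge\lambda+2\zeta+k(\mu-\ell)_+$, they can be chosen so that $\mathbb E\,w(k,T)\ge1/2$. In both cases sessions have one message, benign messages are uniform strings, and the interpreter is efficient.*

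Occasional labels change little. Suppose a honeypot identifies each firing session afterwards, independently with probability $\gamma$. The winning runs counted in the proof have exactly $k$ firing sessions. If none is identified, the defender acts as it would with $E=\emptyset$, where it must also be sound. The bounds therefore persist with an extra factor $(1-\gamma)^k$.

### 4.4 Capacity Region

**Definition 1.** The *security exponent* $s^*$ is the supremum of all $s$ with the following property: every system has an $\varepsilon$-sound defender for which $w(k,T)\le2^{-s}$ in every world with parameters $(\delta,b,\ell)$.

**Theorem 3 (Capacity region).** *If $k\le T<2^\lambda$ and $\varepsilon\le1/(8k)$, then*

$$s^*=\Big(1-\frac t\lambda\Big)\big(k(\lambda-t-\ell)-b\big)_+\pm O\big(\lambda+k\log(2k\lambda)\big),$$

*with an absolute implied constant.*

The error is $o(k\lambda)$ when $k,\lambda\to\infty$ and $\log k=o(\lambda)$. The regions in [1] are given by linear inequalities in $(s,t)$, whereas this boundary is a parabola.

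The formula has a simple reading. An exploit hidden among $2^t$ decoys uses up $\lambda-t$ secret bits and brings in $\ell$ new ones. The attacker is thus short of $k(\lambda-t-\ell)-b$ bits, and it covers the deficit by guessing. A round of blind guesses succeeds with probability about $2^{-(\lambda-t)}$. Such a success saves $\lambda-t$ secret bits and creates $t$ more, because only the attacker knows which guess worked. Each missing bit therefore costs $(\lambda-t)/\lambda$ in the exponent.

### 4.5 Knowledge and Computation

Theorem 1 fixes the interpreter before the defender and lets the world depend on both. The roles of the interpreter and the world can be exchanged.

**Corollary 2.** *Fix $\sigma,\varepsilon,k$, $t<\lambda$ and a distribution on triples (vulnerability, code, loot function) with parameters $(\delta,b,\ell)$. Some randomized $\varepsilon$-sound defender attains the bound of Theorem 1, on average over this distribution, against every attacker that chooses the schedule and messages from $(h,c,R)$ and private coins. The attacker may know the defender's algorithm.*

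One of the two must be fixed first. Consider one-message sessions with uniform benign messages on an alphabet of size at least $1/\delta$. By averaging, any sound defender delivers some fixed sequence of $k$ messages with probability at least $1-k\varepsilon$. An interpreter that sends this sequence wins with $b=0$ if the vulnerability consists of those same messages.

Unlimited computation cannot simply be dropped either. The following is the standard argument behind cryptographic steganography [14].

**Proposition 1.** *If one-way functions exist, there are polynomial-time systems and random worlds with $b=n$, $\ell=0$ and $\delta=2^{-n}$ such that, for polynomial $T$, every polynomial-time $\varepsilon$-sound defender suffers at least $(1-\varepsilon)T-\mathrm{negl}(n)$ compromises in expectation.*

For these parameters and $\varepsilon\ge1/\mathrm{poly}(n)$, Corollary 1 gives at most $1+o(1)$ compromises in expectation.

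## 5 Case Studies

### 5.1 Polymorphic Malware Propagation

Consider a worm whose behavior, including its mutation engine and decoy generator, is specified by 376 bytes. It gains 32 bits from each victim. Suppose an honest session triggers the vulnerability with probability at most $2^{-256}$, the network carries $2^{40}$ sessions, and $\varepsilon=2^{-20}$.

With these illustrative values, the worm achieves 28 compromises with probability below $2^{-200}$. No assumption is made about invariant substrings in its payloads.

### 5.2 A Distributed Multi-Stage Attack

Some attacks combine sessions that are each common. Suppose $\sigma$ is the same for all sessions and depends only on a session's own earlier messages. An *objective* $\mathcal W$ is a family of finite multisets of complete transcripts that is closed under adding transcripts. The attacker wins if the transcripts of the closed, uncut sessions form a member of $\mathcal W$.

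Let $\pi_{\mathcal W}(n)$ be the probability that a Poisson number, with mean $n$, of independent benign sessions forms such a member.

**Theorem 4 (Unknown objectives).** *In this setting, for every objective $\mathcal W$, an attacker with at most $b$ bits of code and no reports beats Algorithm 1 with probability at most*

$$6(b+2)^2\,2^b\;\pi_{\mathcal W}\big(T\ln(2T)/\varepsilon\big).$$

The defender is not told $\mathcal W$. The comparison with a larger benign sample is related to the coupling for smooth adversaries [15] and to the spread lemma [16]. We give a direct proof that allows interleaving.

## 6 Concluding Remarks and Future Directions

Against a defender that can simulate attack code, the worst-case extent of an attack is governed by the attacker's supply of secret information. We found the resulting capacity region to first order, with false positives controlled against arbitrary traffic.

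Three questions remain. Our defender needs the exact benign law, and it would be useful to learn that law from contaminated logs. It also sees every message, so the region for a learner that samples its traffic is open. Finally, Proposition 1 leaves room for efficient defenders against restricted interpreters.

## A Security Analysis of Case Studies

### A.1 Case Study 5.1

Here $b=3008$, $\ell=32$, $t=40$ and $\lambda=236$. Thus $\eta<47.5$, $\alpha>0.83$ and $\lambda-t-\ell-\eta>116.5$. Theorem 1 gives $w(28,T)\le13\cdot2^{-0.83\cdot254}<2^{-200}$.

### A.2 Case Study 5.2 – Proof of Theorem 4

The hypothesis with code $c$ and no entries is always faithful. Its weight is at least $2^{-b}/(3(b+2)^2)$. By (1), it suffices to prove $P_M(\text{win})\le2\pi_{\mathcal W}(KT)$, where $K=\ln(2T)/\varepsilon$.

Let $\sigma(z)$ be the benign probability of a complete transcript $z$. Let $M_i$ be the product of $m(x)$ over the messages of session $i$ so far. Define

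$$\nu_i(z)=\frac{K\sigma(z)}{M_i}\,\mathbf 1[z\text{ extends the current transcript of }i].$$

Take independent Poisson point processes with intensities $\nu_1,\dots,\nu_T$. Let $\Phi$ be the probability that some choice of at most one point from each process belongs to $\mathcal W$. Initially $\Phi\le\pi_{\mathcal W}(KT)$, by monotonicity.

Condition on all processes except the $i$-th. The conditional probability is either 1 or $1-e^{-\nu_i(A)}$, for a set $A$ that does not depend on $\nu_i$. So $\Phi$ is increasing and concave in $\nu_i$.

Under $P_M$, a move in session $i$ changes only $\nu_i$. If the next message of $z$ is $x$, then $\nu_i(z)$ is divided by $m(x)$ with probability $m(x)$, and otherwise becomes zero. Its conditional mean does not increase. By Jensen's inequality, $\Phi$ is a supermartingale.

For a closed, uncut session, $\nu_i$ has mass $K/\Lambda_i\ge\ln(2T)$ on the actual transcript. All these processes are nonempty with probability at least $1/2$. Hence $\Phi\ge1/2$ after a win, and Markov's inequality completes the proof. ∎

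## B Proofs

We use Ville's inequality: a nonnegative supermartingale starting at 1 ever reaches $r$ with probability at most $1/r$.

### B.1 Universal Containment – Proof of Theorem 1

If session $i$ is honest, its own moves multiply $\Lambda_i$ by a factor of conditional mean at most 1. Other moves leave $\Lambda_i$ unchanged. Ville's inequality gives soundness.

Now fix a world. We need two lemmas.

**Lemma 1.** *Draw messages from any law $q(\cdot\mid h,i)$, with any schedule and decisions. Let $L_i$ be the product of $q(x\mid h,i)/\sigma(x\mid h,i)$ over the messages of session $i$ so far. The probability that at least $j$ sessions each fire at a move after which their $L_i$ is at most $r$ is at most $\binom Tj(r\delta)^j$.*

*Proof.* Let $d_i(h)=1$ if $i$ has fired in $h$. Otherwise let $d_i(h)$ be the largest probability that it fires later, if it is honest from $h$ onward. The maximum is over schedules, decisions and other messages.

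Rarity gives $d_i(\emptyset)\le\delta$. By definition, a move in another session cannot increase $d_i$. A move in session $i$ drawn from $\sigma$ does not increase its mean.

Put $Y_i=rd_i/L_i$, with $1/\infty=0$. A move in session $i$ multiplies $1/L_i$ by $\sigma(x)/q(x)$, so it does not increase the mean of $Y_i$ under $q$. Other moves cannot increase $Y_i$ at all. Freeze $Y_i$ as soon as it is at least 1, which preserves both properties.

For each set $J$ of $j$ sessions, $\prod_{i\in J}Y_i$ is then a nonnegative supermartingale. It starts at no more than $(r\delta)^j$, and it ends at 1 or more if every session in $J$ fires as described. Apply Markov's inequality and sum over $J$. ∎

Let $q$ now be the true message law, and let $\rho_i$ be the product of $q(x)/m(x)$ over the messages of session $i$ so far. Call $i$ *marked* once $\rho_i$ has reached 4. Every history has a faithful hypothesis with index entries, so these ratios are positive and finite on histories with $P(h)>0$. Let $N(h)$ be the number of marked sessions.

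**Lemma 2.** *For every $r>0$, the $P$-probability of reaching a history $h$ with*

$$(5/4)^{N(h)}\sqrt{P_M(h)/P(h)}\ge r$$

*is at most $1/r$.*

*Proof.* Put $u_i=1/\rho_i$, so that $\prod_iu_i=P_M(h)/P(h)$. A move in session $i$ changes only $u_i$, and does not increase its conditional mean under $P$. Define

$$F_i=\begin{cases}(1+u_i)/2&\text{if $i$ is unmarked},\\ \frac54\sqrt{u_i}&\text{if $i$ is marked}.\end{cases}$$

Both expressions are increasing and concave. When $i$ becomes marked we have $u_i\le1/4$, and there $\frac54\sqrt{u_i}\le(1+u_i)/2$. Thus $\prod_iF_i$ is a nonnegative supermartingale starting at 1. Since $(1+u)/2\ge\sqrt u$, it dominates the expression in the lemma. Apply Ville's inequality. ∎

*Parameters.* Put $D=k(\lambda-t-\ell-\eta)-b$. The theorem is trivial unless $D>0$, so assume this. Then $t,\ell\le\lambda$ and $b\le k\lambda$. Set

$$j=\lceil D/\lambda\rceil,\qquad n=5k\lambda,\qquad\kappa=3(\lambda+2)^4.$$

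Note that $20e\kappa\lambda\le2^\eta$, and in particular $4\kappa\le2^\eta$.

A *winning history* is one of positive $P$-probability that ends with the move creating the $k$-th compromise. No winning history is a prefix of another. At most $k-1$ reports precede its last move.

Call a compromise *lucky* if it is unmarked just after its first delivered move in $E$. Divide the winning histories into three classes:

- $A_1$: at least $n$ sessions are marked.
- $A_2$: not in $A_1$, and at least $j$ compromises are lucky.
- $A_3$: all others.

*Faithful hypotheses.* Given a winning history, take the true code and one entry, with the true loot, for each report before the last move. For a compromise that is not lucky we may use either its index or its rank among the marked sessions. For a lucky one we use its index.

Any such hypothesis is faithful, by induction on the moves. While its reports are correct, its message laws are the true ones, and so its marks and ranks are the true ones. A compromise that is not lucky has been marked by the time it closes, and step 3 precedes step 4. Each entry therefore produces its report at the correct time, and there are no other reports.

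We next bound the weight. The code contributes

$$\tfrac13\omega(c)\ge\frac{2^{-b}}{3(k\lambda+2)^2}\ge\frac{2^{-b}}{4^k\kappa}.$$

An entry with $p\le T$ contributes at least $2^{-\ell}/(\kappa p)$. There are at most $k-1$ entries, so

$$W(a)\ge2^{-b-k\ell}(4\kappa)^{-k}\prod_{\text{entries}}\frac1p.\tag{2}$$

*Class $A_1$.* Use only index entries. By (2) and $D>0$,

$$W(a)\ge2^{-b-k(\ell+t+\eta)}\ge2^{-k\lambda}.$$

By (1), and since $(5/4)^5>2^{3/2}$, the expression in Lemma 2 is at least $(5/4)^{5k\lambda}2^{-k\lambda/2}\ge2^{k\lambda}$. Hence $P(A_1)\le2^{-k\lambda}\le2^{-\alpha D}$.

*Class $A_2$.* Just after a lucky compromise occurs, $\rho_i<4$ and $\Lambda_i\le1/\varepsilon$. Its true likelihood ratio is $L_i=\rho_i\Lambda_i\le4/\varepsilon$. Lemma 1, applied under $P$, gives

$$P(A_2)\le\binom Tj(4\cdot2^{-\lambda})^j\le\frac{4^j}{j!}\,2^{-j(\lambda-t)}\le11\cdot2^{-\alpha D}.$$

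*Class $A_3$.* Use index entries for the at most $j-1$ lucky compromises and rank entries for the others. Every rank is below $n$, so (2) gives

$$W(a)\ge2^{-b-k\ell-(j-1)t}(4\kappa n)^{-k}.$$

Under $P_M$, the likelihood ratio of session $i$ is $\Lambda_i$, which is at most $1/\varepsilon$ after every delivered move. Lemma 1, applied under $P_M$, gives

$$P_M(A_3)\le\binom Tk2^{-k\lambda}\le(e/k)^k\,2^{-k(\lambda-t)}.$$

Summing (1) over $A_3$ yields

$$P(A_3)\le2^{\,b+k\ell+(j-1)t-k(\lambda-t)}(20e\kappa\lambda)^k\le2^{-D+(j-1)t}\le2^{-\alpha D},$$

because $j-1\le D/\lambda$. The three bounds add up to $13\cdot2^{-\alpha D}$. ∎

### B.2 Decoy Attack – Proof of Theorem 2

We use the generalized leftover hash lemma [17] in the following form. Let $(\theta,H)$ be jointly distributed with $\theta\in\mathbb F_2^n$, and put $G=\sum_h\max_x\Pr[\theta=x,H=h]$. Let $A$ be an independent uniform $r\times n$ binary matrix. Then $(H,A,A\theta)$ is within statistical distance $\frac12\sqrt{2^rG}$ of $(H,A,V)$, where $V$ is independent and uniform in $\mathbb F_2^r$.

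*The system.* Set

$$d=\lceil\log(1/\delta)\rceil,\quad r=\lceil d+\log(8k\varepsilon)\rceil,\quad N=\lfloor T/k\rfloor,\quad n=b+kr+k\ell.$$

Then $r\le d$ and $\lambda+\log(8k)\le r<\lambda+\log(8k)+2$. Also $N\ge T/(2k)$ and $N2^{-r}\le1/(8k^2)$.

A message is a pair $(A,v)\in\mathbb F_2^{r\times n}\times\mathbb F_2^d$, and $\sigma$ is uniform. Let $B$ be the set of messages in which the last $d-r$ bits of $v$ vanish. Then $\sigma(B)=2^{r-d}\ge8k\varepsilon$. On $B$ we regard $v$ as an element of $\mathbb F_2^r$. The schedule runs $k$ rounds of $N$ sessions in order.

*The world.* Fix $j\in\{0,\dots,k\}$, to be chosen below. Draw independent uniform strings: a code $c$ of $b$ bits, keys $z_1,\dots,z_j$ of $r$ bits, and loots $y_1,\dots,y_k$ of $\ell$ bits. Every compromise in round $g$ has loot $y_g$.

In a round $g\le j$, the exploits are the messages of $B$ with $v=z_g$. In a round $g>j$, they are those with $v=A\theta_g$, where

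$$\theta_g=(c,z_1,\dots,z_j,y_1,\dots,y_{g-1})$$

is padded with zeros to length $n$. In each session the exploits have benign probability $2^{-d}\le\delta$.

*The attack.* In a round $g\le j$, the attacker sends $N$ independent uniform messages from $B$. A report reveals $z_g$ and $y_g$.

In a round $g>j$, it knows $\theta_g$ and sends a *planted batch*. This consists of a uniform exploit at a uniform position, with independent uniform non-exploits from $B$ elsewhere. If any round produces no report, the attacker gives up.

A planted batch has the law of $N$ uniform messages from $B$ conditioned on containing exactly one exploit. That event has probability

$$\beta=N2^{-r}(1-2^{-r})^{N-1}\ge N2^{-r-1}\ge2^{-\mu}.$$

Consider the *planted experiment*, in which all $k$ rounds use planted batches regardless of the defender's decisions. Take an outcome in which all $k$ exploits are delivered. Its probability in the real attack is exactly $\beta^j$ times its probability in the planted experiment. Therefore

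$$\mathbb E\,w(k,T)\ge2^{-j\mu}\Pr_{\text{planted}}[\text{no exploit is cut}].\tag{3}$$

*Remaining secrecy.* In the planted experiment, let $H_g$ be the messages before round $g$. For $g>j$, the string $\theta_g$ determines all earlier exploit sets. Given $\theta_g$, the density of $H_g$ relative to uniform messages from $B$ is thus at most $\beta^{-(g-1)}$. So the quantity $G_g$ of the hash lemma for $(\theta_g,H_g)$ satisfies

$$\log(2^rG_g)\le r+(g-1)(\mu-\ell)-b-jr.\tag{4}$$

For the first claim of the theorem, take

$$j=\min\big\{k,\;2+\lceil(k(\mu-\ell)-b)_+/\lambda\rceil\big\}.$$

If a round $g>j$ exists, then $j<k$, and $r\ge\lambda$ shows that (4) is at most $-r$. Since $\lambda\ge\log k$, we have $r\ge2\log k+3$.

For the second claim, take $j=0$. Then (4) is at most $r-\lambda-2\zeta\le-2\log k-2$.

In both cases $2^rG_g\le1/(4k^2)$ for all $g>j$.

*Probability of a cut.* Fix a round $g$, and consider the joint law of $H_g$, the batch, and the position of its exploit. We change this law in two steps.

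First, replace the non-exploits by unrestricted uniform messages from $B$. This costs at most $N2^{-r}\le1/(8k)$ in statistical distance.

Second, replace the exploit by an independent uniform message from $B$. For $g\le j$ this costs nothing, since $z_g$ is uniform and independent of $H_g$. For $g>j$ it costs at most $1/(4k)$, by the hash lemma.

The batch is now uniform on $B^N$ and independent of both $H_g$ and the distinguished position. The message at that position is an honest message conditioned on lying in $B$. By soundness it is cut with probability at most $\varepsilon/\sigma(B)\le1/(8k)$. The defender's coins are independent of all messages in these experiments, so the comparison also holds for randomized defenders.

Hence the exploit of round $g$ is cut with probability at most $1/(2k)$. By a union bound and (3), $\mathbb E\,w(k,T)\ge2^{-1-j\mu}$. The two choices of $j$ give the two claims. ∎

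### B.3 Capacity Region – Proof of Theorem 3

Put $\Delta=(k(\lambda-t-\ell)-b)_+\le k\lambda$. Theorem 1 and $s^*\ge0$ give

$$s^*\ge\alpha\Delta-k\eta-4.$$

Since $\log k\le\lambda$ and $\lambda\ge1$, we have $\zeta\le9\lambda$ and $\mu\le10\lambda$. Also $\mu/\lambda=\alpha+\zeta/\lambda$. Theorem 2 gives

$$s^*\le1+3\mu+\frac\mu\lambda(\Delta+k\zeta)\le\alpha\Delta+11k\zeta+30\lambda+1.\qquad∎$$

### B.4 Knowledge and Computation – Proofs of Corollary 2 and Proposition 1

**Proof of Corollary 2.** Consider the finite zero-sum game between deterministic $\varepsilon$-sound defenders and deterministic attackers. The payoff is the average of $w(k,T)$ over the given distribution.

Fix a mixture of attackers. Given $(h,c,R)$, the attacker's conditional distribution is this mixture restricted to the strategies consistent with $(h,c,R)$. It does not otherwise depend on the world. The conditional law of the next message, given also the selected session, is therefore an interpreter. In each world, the conditional law of the selected session is a schedule.

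Theorem 1 gives a deterministic sound defender that meets the bound against this mixture. By von Neumann's minimax theorem, some mixture of sound defenders meets it against every attacker. A mixture of sound defenders is sound. ∎

**Proof of Proposition 1.** One-way functions yield a pseudorandom function family $F_c:\{0,1\}^n\to\{0,1\}^n$ with $n$-bit keys [18, 19]. Let sessions have one message, with benign messages uniform in $\{0,1\}^{2n}$. Choose $c$ uniformly and let the exploits be the pairs $(u,F_c(u))$. The attacker sends such a pair, with fresh uniform $u$, in every session.

Since repeated values of $u$ have negligible probability, this traffic is computationally indistinguishable from $T$ honest sessions. A polynomial-time sound defender therefore cuts at most $\varepsilon T+\mathrm{negl}(n)$ sessions in expectation. Every other session is a compromise. ∎
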